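\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=25mm,right=25mm,top=33mm,bottom=33mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ext}{{\textstyle\bigwedge}}
\newcommand{\proj}[1]{{\sf\Pi}^{#1}}
\newcommand{\Pk}{{\sf\Pi}_{k}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}

\title[Mean projection with oversampling]{A mean projection theorem with oversampling\\ for all exterior powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

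\begin{document}

\begin{abstract}
Let $H$ be an $n$-dimensional space of square-integrable functions on a Polish space. For every $N\ge n$, we prove the existence of a random least squares projection on $H$ which uses at most $N$ values of a function, and whose exterior powers all have as their mean those of the orthogonal projection. For $N=n$, it is the determinantal interpolation studied by Kassel and L\'evy. We bound the variances of all the exterior powers at once, replacing the $k$-th binomial coefficient of their formula by $(\frac{n}{N-n+k})^{k}\exp\frac{Ck^{2}}{N-n+k}$, with $C$ universal. Among bounds valid for every $H$ and every exterior power, this coefficient is optimal up to a factor exponential in $k$. It is asymptotically optimal when $k$ is fixed, $n\to\infty$ and $N/n\to\rho\in(1,\infty]$.
\end{abstract}

\maketitle

\section{Introduction}

The idea that an orthogonal projection is an average of simpler oblique projections goes back to Kirchhoff's description of electrical currents by spanning trees \cite{Kirchhoff}. It was found again in numerical integration by Ermakov and Zolotukhin \cite{EZ}, see also \cite{GBV}, and it takes its natural place in the theory of determinantal point processes \cite[Prop.~6.8]{Lyons}. Kassel and L\'evy showed that the identity holds for all the minors of the projections, first in finite dimension \cite{KL-Grass}, then for projections of finite rank on a Polish space \cite{KL}, where they also computed the variance.

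Here is their result. Let $S$ be a Polish space with a Radon measure $\lambda$, and let $H$ be an $n$-dimensional subspace of $E=L^{2}(S,\lambda)$ made of continuous functions. Let $\X$ be the determinantal process of the orthogonal projection $\proj{H}$. It has $n$ points, and we write $\rP_{\X}f$ for the element of $H$ which agrees with $f$ on $\X$. Let $\Pk$ be the orthogonal projection of $\ext^{m}E$ on the summand $\ext^{m-k}H\otimes\ext^{k}H^{\perp}$.

\begin{theorem}[{\cite[Thm 2.2]{KL}}]\label{thm:KL}
For $1\le m\le n$ and all continuous $f_{1},\ldots,f_{m}\in E$, the mean of $\rP_{\X}f_{1}\wedge\ldots\wedge\rP_{\X}f_{m}$ is $\proj{H}f_{1}\wedge\ldots\wedge\proj{H}f_{m}$, and
\begin{equation}\label{eq:KL}
\Var(\rP_{\X}f_{1}\wedge\ldots\wedge\rP_{\X}f_{m})\le\sum_{k=1}^{m}\binom{n-m+k}{k}\|\Pk(f_{1}\wedge\ldots\wedge f_{m})\|^{2}.
\end{equation}
\end{theorem}

This bound is an equality in non-degenerate situations.\footnote{It is stated as an equality in \cite{KL}. The proof given there yields equality when almost every set of $n$ distinct points is a uniqueness set for $H$, and the inequality in general. If $S=\{1,2\}$, $H$ is spanned by ${\bf 1}_{\{1\}}$ and $f={\bf 1}_{\{2\}}$, then $\rP_{\X}f=0$ and the inequality is strict.} For fixed $m$, its $k$-th coefficient grows like $n^{k}/k!$. One may therefore ask how much can be gained by evaluating the functions at $N>n$ points, without giving up the identity for the mean. Averaging independent copies only divides the variance by $N/n$.

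For $m=1$, this question has been much studied in linear regression, where one looks for an estimator of $\proj{H}f$ with mean square error at most $\epsilon\|\proj{H^{\perp}}f\|^{2}$. Derezi\'nski and Warmuth \cite{DW} obtained unbiased estimators of any size by volume sampling. With Hsu \cite{DWH}, they reached the accuracy $\epsilon$ by unbiased weighted least squares on $O(n\log n+n/\epsilon)$ points. If a bias is allowed, Chen and Price \cite{CP} showed that $O(n/\epsilon)$ points suffice, and Chkifa and Dolbeault \cite{CD} obtained $\epsilon\sim n/N$ as $N/n\to\infty$. Random matrices whose minors commute with the expectation are studied in \cite{DLM}. We do not know of any work which determines how the variance of the exterior powers of order $m\ge2$ can decrease with $N$.

The purpose of this paper is to answer this question. Theorem~\ref{thm:main} provides, for every $N\ge n$, one random projection using at most $N$ points for which the mean identity and \eqref{eq:KL} hold for all $m$, and for which the binomial coefficients can be replaced by
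\begin{equation}\label{eq:gamma}
\gamma_{k}=\Big(\frac{n}{N-n+k}\Big)^{k}\exp\Big(\frac{Ck^{2}}{N-n+k}\Big),
\end{equation}
where $C$ is a universal constant. Thus, doubling the number of points takes the $k$-th coefficient from about $n^{k}/k!$ down to $1+o(1)$. Theorem~\ref{thm:average} is a version free of the constant $C$, in which only the mean number of points is controlled. Theorem~\ref{thm:lower} gives the matching worst-case lower bounds.

Our construction erases points one at a time, an idea that we take from the reverse iterative volume sampling of \cite{DW}. It is guided by the trace of an inverse Gram matrix, as is the greedy removal of Avron and Boutsidis \cite{AB}. We add to this a continuous evolution of the weights, and a supermartingale which couples all the summands of the exterior power. The procedure is explicit when $S$ is finite, whereas the general case relies on compactness. Our constant $C$ is large, and we do not know whether $\gamma_{k}$ can be replaced by $(n/(N-n+1))^{k}$ for all $k$ and $m$.

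\section{The mean projection theorem with oversampling}

Let $S$ be a Polish space, $\lambda$ a $\sigma$-finite Borel measure on $S$, and $E=L^{2}(S,\lambda)$, over $\K=\mathbb{R}$ or $\mathbb{C}$. Scalar products are linear in the second variable, and extend to exterior powers by Gram determinants. Let $H\subseteq E$ have dimension $n\ge1$. We fix Borel functions $\varphi_{1},\ldots,\varphi_{n}$ forming an orthonormal basis of $H$, so that the elements of $H$ are defined everywhere. No continuity is assumed.

We call \emph{design} a finitely supported measure $w=\sum_{i}w_{i}\delta_{x_{i}}$, with distinct points $x_{i}$ and weights $w_{i}>0$, such that the scalar product $\langle\cdot,\cdot\rangle_{w}$ of $L^{2}(w)$ is positive definite on $H$. We write $|w|$ for its number of points, and $\rP_{w}f$ for the element $h$ of $H$ which minimises $\|f-h\|_{w}$. A random design is \emph{admissible} if each $\lambda$-negligible Borel set is almost surely disjoint from its support. For such a design $\w$, the random variable $\rP_{\w}f$ is well defined for every $f\in E$.

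\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every integer $N\ge n$, there exists an admissible random design $\w$, with $|\w|\le N$ almost surely, such that for all $1\le m\le n$ and $f_{1},\ldots,f_{m}\in E$,
\begin{align}
\E[\rP_{\w}f_{1}\wedge\ldots\wedge\rP_{\w}f_{m}]&=\proj{H}f_{1}\wedge\ldots\wedge\proj{H}f_{m},\label{eq:mean}\\
\Var(\rP_{\w}f_{1}\wedge\ldots\wedge\rP_{\w}f_{m})&\le\sum_{k=1}^{m}\gamma_{k}\,\|\Pk(f_{1}\wedge\ldots\wedge f_{m})\|^{2},\label{eq:var}
\end{align}
with $\gamma_{k}$ given by \eqref{eq:gamma}. This variance is also bounded by the right-hand side of \eqref{eq:KL}, and when $m=1$ the exponential factor in $\gamma_{1}$ may be omitted.
\end{theorem}

The proof gives $C=2500$, a value that we have not tried to optimise.

For $N=n$, we recover Theorem~\ref{thm:KL}. Indeed, $\rP_{\w}$ is then the interpolation on the support of $\w$. Applying \eqref{eq:mean} with $m=n$ and $f_{a}=g\varphi_{a}$ for a bounded function $g$, we find $\E[\prod_{i}g(x_{i})]=\det(\langle\varphi_{a},g\varphi_{b}\rangle)$, so that this support has the distribution of $\X$.

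\begin{theorem}\label{thm:average}
For every $\tau>0$, there exists an admissible random design $\w$ with $\E|\w|\le n+\frac{n}{\tau}+\frac12$ such that for all $1\le m\le n$ and $f_{1},\ldots,f_{m}\in E$, the equality \eqref{eq:mean} holds and
\[\Var(\rP_{\w}f_{1}\wedge\ldots\wedge\rP_{\w}f_{m})\le\sum_{k=1}^{m}\tau^{k}\,\|\Pk(f_{1}\wedge\ldots\wedge f_{m})\|^{2}.\]
\end{theorem}

In order to discuss optimality, consider a finite set $S$ with its counting measure. Let us call \emph{$N$-point projection} a linear projection $\rP$ on $H$ whose matrix has at most $N$ non-zero columns. Let $\gamma_{k}^{*}$ be the infimum of the numbers $\gamma$ such that, for every finite $S$ and every $H$ of dimension $n$, some random $N$-point projection satisfies
\begin{equation}\label{eq:test}
\E\|\rP f_{1}\wedge\ldots\wedge\rP f_{k}\|^{2}\le\gamma\,\|f_{1}\wedge\ldots\wedge f_{k}\|^{2}\quad\text{for all }f_{1},\ldots,f_{k}\in H^{\perp}.
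\end{equation}
This projection need not be unbiased, nor of least squares type. By \eqref{eq:var} with $m=k$, we have $\gamma_{k}^{*}\le\gamma_{k}$.

\begin{theorem}\label{thm:lower}
For all $1\le k\le n\le N$, we have
\[\gamma_{k}^{*}\ge\Big(\frac{n}{90\,(N-n+k)}\Big)^{k}.\]
If $k$ is fixed, $n\to\infty$ and $N/n\to\rho\in(1,\infty]$, then $\gamma_{k}^{*}\sim\gamma_{k}\sim\big(\frac{n}{N-n}\big)^{k}$.
\end{theorem}

From now on, we write $r=N-n$.

\section{Erasing points one at a time}

In this section, we fix functions $f_{1},\ldots,f_{m}$ on $S$, with $m\le n$, and set $F=f_{1}\wedge\ldots\wedge f_{m}$. The measure $\lambda$ is used only through the norm $\|\cdot\|$ of $H$.

To a design $w$ we attach its \emph{excess} $d=|w|-n$, the matrix $G=(\langle\varphi_{a},\varphi_{b}\rangle_{w})$, and the number $A=\Tr G^{-1}$. Let $R$ be the orthogonal complement of $H$ in $L^{2}(w)$, which has dimension $d$. We form the orthogonal sum $H\oplus R$, where $H$ carries the norm $\|\cdot\|$ and $R$ the norm $\|\cdot\|_{w}$. We set $Jf=(\rP_{w}f,f-\rP_{w}f)\in H\oplus R$ and write
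\[Jf_{1}\wedge\ldots\wedge Jf_{m}=\sum_{j\ge0}\xi_{j},\qquad\xi_{j}\in\ext^{m-j}H\otimes\ext^{j}R,\qquad M_{j}=\|\xi_{j}\|^{2}.\]
Thus $\xi_{0}=\rP_{w}f_{1}\wedge\ldots\wedge\rP_{w}f_{m}$, we have $\xi_{j}=0$ for $j>\min(m,d)$, and
\begin{equation}\label{eq:gen}
\sum_{j}\tau^{j}M_{j}=\det\big(\langle\rP_{w}f_{a},\rP_{w}f_{b}\rangle+\tau\langle f_{a}-\rP_{w}f_{a},f_{b}-\rP_{w}f_{b}\rangle_{w}\big)_{1\le a,b\le m}.
\end{equation}

Let $\kappa_{i}\in H$ be defined by $\langle\kappa_{i},h\rangle_{w}=h(x_{i})$ for all $h\in H$. Then $\rP_{w}f=\sum_{i}w_{i}f(x_{i})\kappa_{i}$ and $A=\sum_{i}w_{i}\|\kappa_{i}\|^{2}$. The numbers $b_{i}=1-w_{i}\kappa_{i}(x_{i})$ are the diagonal entries of the orthogonal projection of $L^{2}(w)$ on $R$, so that they lie in $[0,1]$ and add up to $d$. We call $i$ \emph{active} if $b_{i}>0$. This means that erasing $x_{i}$ leaves a design, a condition which depends only on the support of $w$. The elements of $R$ vanish at the points which are not active.

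For an active $i$, let $z_{i}$ be the unit vector of $R$ such that $\langle z_{i},g\rangle_{w}=\sqrt{w_{i}/b_{i}}\,g(x_{i})$ for all $g\in R$, and set
\[y_{i}=\sqrt{w_{i}/b_{i}}\;\kappa_{i}\in H,\qquad u_{i}=\|y_{i}\|^{2}/A.\]
We usually drop the index $i$. When $d\ge1$, we denote by $\Av$ the average over active indices with the weights $b_{i}/d$. Writing $\iota_{z}$ for the adjoint of $z\wedge\cdot\,$, we define the following quantities, all of which depend on $i$:
\[Z_{j}=\|\iota_{z}\xi_{j}\|^{2},\qquad Y_{j}=M_{j}-Z_{j},\qquad\zeta_{j}=y\wedge\iota_{z}\xi_{j+1},\qquad T_{j}=2\,{\rm Re}\langle\xi_{j},\zeta_{j}\rangle.\]
All the linear algebra that we need is contained in the following exterior version of the Sherman--Morrison formula.

\begin{proposition}\label{prop:rankone}
Let $i$ be active. Multiply $w_{i}$ by $1+\theta$, where $\theta\ge-1$, and set $s=\frac{\theta b_{i}}{1+\theta(1-b_{i})}$. Then $\det G$ is multiplied by $1+\theta(1-b_{i})$, and $A$, $\xi_{0}$, $M_{j}$ become respectively
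\begin{equation}\label{eq:update}
A(1-su),\qquad\xi_{0}+s\zeta_{0},\qquad M_{j}+s(T_{j}+Z_{j})+s^{2}\|\zeta_{j}\|^{2}.
\end{equation}
Moreover,
\begin{gather}
0\le Y_{j}\le M_{j},\qquad\|\zeta_{j}\|^{2}\le AuZ_{j+1},\qquad|T_{j}|\le2\sqrt{AuY_{j}Z_{j+1}},\label{eq:pointwise}\\
\Av[u]\le\frac1d,\qquad\Av[Z_{j}]=\frac jdM_{j},\qquad\Av[T_{j}]=0.\label{eq:averages}
\end{gather}
\end{proposition}

\begin{proof}
The matrix $G$ undergoes a perturbation of rank one, and the assertions on $\det G$ and $A$ are the usual formulas for such a perturbation. Let $g=f-\rP_{w}f$. The function $g-c\kappa_{i}$ is orthogonal to $H$ for the new weights if and only if $c=\theta w_{i}(g(x_{i})-c\kappa_{i}(x_{i}))$, that is, $c=sw_{i}g(x_{i})/b_{i}$. Its new squared norm is then its new scalar product with $g$, namely $\|g\|_{w}^{2}+c\,\overline{g(x_{i})}$. Hence $\rP_{w}f$ increases by $s\langle z,Jf\rangle y$, and $\|f-\rP_{w}f\|_{w}^{2}$ by $s|\langle z,Jf\rangle|^{2}$.

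In view of \eqref{eq:gen}, the new $\xi_{0}$ and $M_{j}$ can therefore be computed in the old space $H\oplus R$, by replacing each $Jf_{a}$ by $Jf_{a}+\langle z,Jf_{a}\rangle(sy+(\sqrt{1+s}-1)z)$. This changes $\xi_{j}$ into
\[(\eta_{j}+s\zeta_{j})+\sqrt{1+s}\;z\wedge\iota_{z}\xi_{j},\qquad\text{where }\eta_{j}=\xi_{j}-z\wedge\iota_{z}\xi_{j}.\]
The vectors $\eta_{j}$ and $\zeta_{j}$ are annihilated by $\iota_{z}$, hence orthogonal to $z\wedge\iota_{z}\xi_{j}$, whose squared norm is $Z_{j}$. In particular $\|\eta_{j}\|^{2}=Y_{j}$ and $T_{j}=2\,{\rm Re}\langle\eta_{j},\zeta_{j}\rangle$. This proves \eqref{eq:update} and \eqref{eq:pointwise}.

Finally, summing over active indices, we have $\sum b_{i}\|y_{i}\|^{2}\le A$ and, for all $g\in R$,
\[\sum b_{i}\langle z_{i},g\rangle z_{i}=g,\qquad\sum b_{i}\langle z_{i},g\rangle y_{i}=\rP_{w}g=0.\]
Thus $\sum b_{i}\,z_{i}\wedge\iota_{z_{i}}\xi_{j}=j\xi_{j}$ and $\sum b_{i}\,y_{i}\wedge\iota_{z_{i}}\xi_{j+1}=0$, which gives \eqref{eq:averages}.
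\end{proof}

We now define a Markov process $(\w_{t})_{t\ge0}$ on designs. For $d\ge1$ and $i$ active, set
\[v_{i}=\frac{1+d^{2}u_{i}}{1+d},\qquad\alpha_{i}=\frac{\min\big(1,(4-v_{i})_{+}\big)}{v_{i}}.\]
\emph{The weight of each active point grows according to $\dot w_{i}=\alpha_{i}w_{i}$, and this point is erased at rate $\alpha_{i}b_{i}$.} The other weights stay constant, and the process is frozen when $d=0$. If all the $\alpha_{i}$ were equal, the points would be erased as in \cite{DW}. Our choice spares the points whose removal would increase $A$ by a large factor.

Let us set $\sigma=\alpha-(2-v)$ and record a few properties of these rates.

\begin{lemma}\label{lem:rates}
If $\alpha>0$, then $u\le7/d$. Moreover,
\begin{gather}
\alpha\le d+1,\qquad\alpha u\le\frac{d+1}{d^{2}},\qquad0\le1-\alpha v\le\sigma,\label{eq:r1}\\
u(\alpha-1)^{2}\le\frac{6\sigma}{d},\qquad\Big|\alpha u-\frac1d\Big|\le\frac3d\,|\alpha-1|,\label{eq:r2}\\
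\Av[\alpha]\ge\Av[2-v]\ge1,\qquad\Av[\alpha Y_{j}]\ge\Av[(2-v)Y_{j}]\ge\Big(1-\frac{2j}{d}\Big)M_{j}.\label{eq:r3}
\end{gather}
\end{lemma}

\begin{proof}
If $v\le3$, then $\alpha v=1$ and $\sigma=v(\alpha-1)^{2}$. If $v\ge3$, then $0\le\alpha\le\alpha v\le1$ and $\sigma\ge v-2\ge v/3$. In both cases,
\[0\le1-\alpha v\le\min(\sigma,|\alpha-1|)\quad\text{and}\quad v(\alpha-1)^{2}\le3\sigma.\]
The first assertion, \eqref{eq:r1} and \eqref{eq:r2} now follow from the identities $d^{2}u=(d+1)v-1$ and $d^{2}\alpha u-d=(d+1)(\alpha v-1)-(\alpha-1)$. By \eqref{eq:averages}, we have $\Av[v]\le1$ and $\Av[Y_{j}]=(1-j/d)M_{j}$. Since $0\le Y_{j}\le M_{j}$, this gives \eqref{eq:r3}.
\end{proof}

For a given support, the $\alpha_{i}$ are bounded and locally Lipschitz functions of the weights, so that the process is well defined. By \eqref{eq:r3}, its total jump rate is at least $d$, and it spends a mean time at most $1/d$ at excess $d$. Its generator is
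\[\cL\Psi(w)=\sum_{i\text{ active}}\alpha_{i}\Big(w_{i}\frac{\partial\Psi}{\partial w_{i}}(w)+b_{i}\big(\Psi(w-w_{i}\delta_{x_{i}})-\Psi(w)\big)\Big).\]
On a bounded time interval, the surviving weights stay in a fixed compact subset of $(0,\infty)$. Hence $\Psi(\w_{t})-\int_{0}^{t}\cL\Psi(\w_{t'})\,{\rm d}t'$ is a martingale whenever $\Psi$ is smooth in the weights for each support.

In terms of the parameter $s$ of Proposition~\ref{prop:rankone}, the $i$-th term of $\cL\Psi$ is
\begin{equation}\label{eq:ith}
\alpha_{i}b_{i}\big(\partial_{s}\Psi|_{s=0}+\Psi|_{s=-1}-\Psi|_{s=0}\big),
\end{equation}
which vanishes if $\Psi$ is affine in $s$. Therefore, \emph{$\xi_{0}(\w_{t})$ and $A(\w_{t})$ are martingales.}

To control $M_{0}=\|\xi_{0}\|^{2}$, we look for a supermartingale of the form
\begin{equation}\label{eq:V}
V=\sum_{j\ge0}c_{j}(d)A^{j}M_{j},\qquad c_{0}(d)=1,\quad c_{j}(d)\ge0.
\end{equation}
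Neither $V$ nor the rates change when $w$ is multiplied by a constant, so that we may assume $A=1$ when computing $\cL V$. Writing $c_{j}=c_{j}(d)$ and $c_{j}'=c_{j}(d-1)$, we get from \eqref{eq:update} and \eqref{eq:ith}
\begin{equation}\label{eq:LV}
\frac{\cL V}{d}=\sum_{j=0}^{d}\Av\Big[\alpha\Big(c_{j}'(1+u)^{j}\big(Y_{j}-T_{j}+\|\zeta_{j}\|^{2}\big)-c_{j}\big((1+ju)Y_{j}-T_{j}+juZ_{j}\big)\Big)\Big].
\end{equation}
The next proposition is the main step of the paper. It deals with two difficulties which are absent when $m=1$: the powers $A^{j}$ are not martingales, and the terms $T_{j}$, which have no sign, couple consecutive summands.

\begin{proposition}\label{prop:super}
With $C=2500$, there exist coefficients $c_{k}(d)$, defined for $d\ge r$ and depending only on $k$, $d$ and $r$, such that $n^{k}c_{k}(d)\le\gamma_{k}$ for all $k\ge1$, and such that the function \eqref{eq:V} satisfies $\cL V\le0$ at every design of excess $d>r$.
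\end{proposition}

\begin{proof}
Let $q=\max(1,\lfloor r/4\rfloor)$. Set $\Gamma_{0}=p_{0}(d)=1$ and
\begin{align*}
\Gamma_{k}&=e^{1200k/r}\,\Gamma_{k-1},&p_{k}(d)&=\Big(\frac1r-\frac1d+\frac{13k}{r^{2}}\Big)^{k}&&\text{for }1\le k<q,\\
\Gamma_{k}&=\frac{e^{60}}{k}\,\Gamma_{k-1},&p_{k}(d)&=p_{q-1}(d)&&\text{for }k\ge q.
\end{align*}
The first line is void unless $r\ge8$. For $k\ge1$, we define
\[c_{k}(d)=\Gamma_{k}\,e^{-26k^{2}/d}\,p_{k}(d),\]
with $c_{k}(0)=0$. We fix a design with $d>r$ and $A=1$, and observe that
\begin{equation}\label{eq:ratio}
kc_{k}\ge e^{8}c_{k-1}\quad\text{for }q\le k\le d.
\end{equation}

\emph{The powers of $A$.} Let us set
\[\epsilon_{j}=1-\frac{p_{j}(d-1)}{p_{j}(d)}\ \text{ for }0\le j<q,\qquad\epsilon_{j}=\frac{j^{2}}{2d^{2}}\ \text{ for }q\le j\le d.\]
These numbers lie in $[0,1]$. If $\alpha>0$, then $u\le7/d$, and
\[(1+u)^{j}\le(1+ju)e^{j^{2}u^{2}/2}\le(1+ju)e^{25j^{2}/d^{2}}.\]
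On the other hand, $c_{j}'\le(1-\epsilon_{j})e^{-25j^{2}/d^{2}}c_{j}$. For $j\ge q$, this uses the monotonicity of $p_{j}$ and the inequality $e^{-x}\le1-x/2$ on $[0,1]$. Thus $c_{j}'(1+u)^{j}\le c_{j}(1+ju-\epsilon_{j})$ whenever $\alpha>0$. Since $0\le Y_{j}-T_{j}+\|\zeta_{j}\|^{2}\le Y_{j}-T_{j}+uZ_{j+1}$, we deduce from \eqref{eq:LV} that
\begin{equation}\label{eq:blocks}
\frac{\cL V}{d}\le\sum_{j=0}^{d}c_{j}\Av\big[\alpha(B_{j}-juZ_{j})\big],\qquad B_{j}=-\epsilon_{j}Y_{j}+(\epsilon_{j}-ju)T_{j}+(1+ju)uZ_{j+1}.
\end{equation}

\emph{The terms with $j\ge q$.} If $\alpha>0$, then $|\epsilon_{j}-ju|\le7j/d$ and $1+ju\le8$. By \eqref{eq:pointwise}, the middle term of $B_{j}$ is at most $\frac{j^{2}}{4d^{2}}Y_{j}+196\,uZ_{j+1}$, so that
\begin{equation}\label{eq:rough}
\alpha B_{j}\le-\frac{j^{2}}{4d^{2}}\,\alpha Y_{j}+204\,\alpha uZ_{j+1}.
\end{equation}
By \eqref{eq:ratio}, and because $Z_{d+1}=0$, the last term is compensated in \eqref{eq:blocks} by $-(j+1)c_{j+1}\alpha uZ_{j+1}$. If $q=1$, the same compensation applies to $B_{0}=uZ_{1}$, and $\cL V\le0$ is proved.

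Assume now that $q\ge2$, so that $q\le r/4$. By \eqref{eq:r3}, we have $\Av[\alpha Y_{q}]\ge M_{q}/2$, and we are left with
\begin{equation}\label{eq:left}
\frac{\cL V}{d}\le\sum_{j=0}^{q-1}c_{j}\Av[\alpha B_{j}]-\frac{q^{2}}{8d^{2}}\,c_{q}M_{q}.
\end{equation}

\emph{The terms with $j<q$.} We first claim that for $1\le j<q$,
\begin{equation}\label{eq:eps}
\epsilon_{j}\ge\frac{jr}{10d^{2}}\quad\text{and}\quad\epsilon_{j}\,p_{j}(d)\ge\frac{j}{d^{2}}(1+12\epsilon_{j-1})\,p_{j-1}(d).
\end{equation}
Let $\omega_{j}=\frac1r-\frac1d+\frac{13j}{r^{2}}$ and $\delta=\frac{1}{d(d-1)}\in[d^{-2},r^{-2}]$. Then $p_{j}(d)=\omega_{j}^{j}$ and $p_{j}(d-1)=(\omega_{j}-\delta)^{j}$. Since $j\delta\le\omega_{j}\le5/r$, we have $\epsilon_{j}\ge1-e^{-j\delta/\omega_{j}}\ge j\delta/(2\omega_{j})$, which gives the first inequality. For the second, we use $\omega_{j}-\delta\ge\omega_{j-1}+12\delta$ and convexity twice:
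\[\epsilon_{j}\,p_{j}(d)\ge j\delta\,(\omega_{j-1}+12\delta)^{j-1}\ge j\delta\,\big(p_{j-1}(d)+12(p_{j-1}(d)-p_{j-1}(d-1))\big).\]

Still for $1\le j<q$, we use $\Av[T_{j}]=0$ to subtract a constant from the coefficient of $T_{j}$:
\[\Av[\alpha(\epsilon_{j}-ju)T_{j}]=\Av[gT_{j}],\qquad g=\epsilon_{j}(\alpha-1)-j\Big(\alpha u-\frac1d\Big).\]
By \eqref{eq:pointwise} and \eqref{eq:r2}, and then by the first part of \eqref{eq:eps},
\begin{align*}
|gT_{j}|\le2\Big(\epsilon_{j}+\frac{3j}{d}\Big)\sqrt{\frac{6\sigma}{d}Y_{j}Z_{j+1}}
&\le\epsilon_{j}\sigma Y_{j}+\Big(12\epsilon_{j}+\frac{108j^{2}}{d^{2}\epsilon_{j}}\Big)\frac{Z_{j+1}}{d}\\
&\le\epsilon_{j}\sigma Y_{j}+\Big(12\epsilon_{j}+\frac{1080j}{r}\Big)\frac{Z_{j+1}}{d}.
\end{align*}
Moreover, $\alpha u(1+ju)\le\frac1d(1+\frac1d)(1+\frac{7j}{d})\le\frac1d(1+\frac{1+14j}{r})$. Since $\alpha-\sigma=2-v$, the relations \eqref{eq:averages} and \eqref{eq:r3} yield
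\begin{equation}\label{eq:fine}
\Av[\alpha B_{j}]\le-\epsilon_{j}\Big(1-\frac{2j}{d}\Big)M_{j}+\frac{j+1}{d^{2}}\Big(1+12\epsilon_{j}+\frac{1100(j+1)}{r}\Big)M_{j+1}.
\end{equation}
This also holds for $j=0$, where $\epsilon_{0}=0$ and $B_{0}=uZ_{1}$.

We insert \eqref{eq:fine} in \eqref{eq:left} and examine the coefficient of each $M_{k}$. That of $M_{0}$ is zero. That of $M_{q}$ is at most $\frac{q}{d^{2}}(288\,c_{q-1}-qc_{q}/8)$, which is non-positive by \eqref{eq:ratio}. For $1\le k<q$, we have $1-2k/d\ge e^{-4k/r}$, and the second part of \eqref{eq:eps} gives
\begin{align*}
c_{k}\epsilon_{k}\Big(1-\frac{2k}{d}\Big)&\ge e^{(1200-52-4)k/r}\,\frac{k}{d^{2}}(1+12\epsilon_{k-1})\,c_{k-1}\\
&\ge\frac{k}{d^{2}}\Big(1+12\epsilon_{k-1}+\frac{1100k}{r}\Big)c_{k-1}.
\end{align*}
All the coefficients are thus non-positive, and $\cL V\le0$.

\emph{The size of the coefficients.} For $1\le k<q$, we have $k\le r/4$ and
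\[c_{k}(d)\le\Gamma_{k}\,p_{k}(d)\le r^{-k}e^{1213k^{2}/r}\le(r+k)^{-k}e^{1214k^{2}/r}\le(r+k)^{-k}e^{Ck^{2}/(r+k)}.\]
In particular, $\Gamma_{q-1}\,p_{q-1}(d)\le e^{304(q-1)}/(q-1)!$, which is also true if $q=1$. For $k\ge q$, we have $r+k\le8k$, and therefore
\[c_{k}(d)\le\frac{e^{304k}}{k!}\le(r+k)^{-k}e^{308k}\le(r+k)^{-k}e^{Ck^{2}/(r+k)}.\qedhere\]
\end{proof}

In order to recover \eqref{eq:KL}, we need one more function. For $I\subseteq\{1,\ldots,n\}$, let $\varphi_{I}$ be the exterior product of the $\varphi_{a}$, $a\in I$, and set
\[\cE(w)=\frac{1}{\det G}\sum_{|I|=m}\|\varphi_{I^{c}}\wedge F\|_{w}^{2}.\]

\begin{proposition}\label{prop:finite}
Start the process from a design $w$, and let $\tau>0$.

{\rm(i)} Let $\w$ be its value at the first time when $d\le r$. Then $\E[\xi_{0}(\w)]=\xi_{0}(w)$,
\[\E[M_{0}(\w)]\le M_{0}(w)+\sum_{k=1}^{m}\gamma_{k}\Big(\frac{A(w)}{n}\Big)^{k}M_{k}(w)\quad\text{and}\quad\E[M_{0}(\w)]\le\cE(w).\]
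If $m=1$ and $r\ge1$, then also $\E[M_{0}(\w)]\le M_{0}(w)+\frac{1}{r+1}A(w)M_{1}(w)$.

{\rm(ii)} There is a stopping time, which does not depend on $m$ or $f_{1},\ldots,f_{m}$, at which the value $\w$ of the process satisfies $\E[\xi_{0}(\w)]=\xi_{0}(w)$,
\[\E[M_{0}(\w)]\le\sum_{k=0}^{m}\tau^{k}M_{k}(w)\quad\text{and}\quad\E|\w|\le n+\frac{A(w)}{\tau}+\frac12.\]
\end{proposition}

\begin{proof}
(i) We may assume that $w$ has excess at least $r$, the first and third bounds being trivial otherwise. By Proposition~\ref{prop:super}, the stopped process $V(\w_{t})$ is a supermartingale, and it dominates $M_{0}(\w_{t})$. Fatou's lemma gives the first bound. The stopped martingale $\xi_{0}(\w_{t})$ is bounded in $L^{2}$, which gives the equality of the means.

The second bound needs no assumption on the excess. Let $\Phi=\varphi_{1}\wedge\ldots\wedge\varphi_{n}$, so that $\|\Phi\|_{w}^{2}=\det G$. Since $f_{a}-\rP_{w}f_{a}$ is orthogonal to $H$ in $L^{2}(w)$, we have $\langle\Phi,\varphi_{I^{c}}\wedge F\rangle_{w}=\langle\Phi,\varphi_{I^{c}}\wedge\xi_{0}\rangle_{w}$. Hence the coefficient of $\varphi_{I}$ in $\xi_{0}$ is $\pm\langle\Phi,\varphi_{I^{c}}\wedge F\rangle_{w}/\det G$, a weighted form of the Cramer identity of \cite[Prop.~2.3]{KL}. The Cauchy--Schwarz inequality gives $M_{0}\le\cE$. Now, a Gram determinant is affine in each weight, so that its quotient by $\det G$ is affine in $s$. Thus $\cE(\w_{t})$ is a non-negative martingale, and the second bound follows.

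For $m=1$ and $r\ge1$, we use instead $c_{1}(d)=\frac{d-r}{(r+1)d}\le\frac1{r+1}$ in \eqref{eq:V}. For $d>r$, the number $\Delta=c_{1}-c_{1}'$ is positive and $1-c_{1}=(d^{2}-1)\Delta$. Since $\zeta_{1}=0$ and $\|\zeta_{0}\|^{2}=uZ_{1}$, formula \eqref{eq:LV} reads
\[\cL V=d\,\Delta\,\Av\big[\alpha(1+d^{2}u)Z_{1}-\alpha(1+u)M_{1}\big].\]
As $\alpha v\le1$, the first term has average at most $\frac{d+1}{d}M_{1}$. As $d\ge2$, we get from \eqref{eq:r1}
\[\frac{d^{2}}{d+1}\,\alpha(1+u)=(d-1)\alpha+\alpha v\ge(d-1)(2-v)+1,\]
so that $\Av[\alpha(1+u)]\ge\frac{d+1}{d}$. Hence $\cL V\le0$, and we conclude as before.

(ii) Let $\vartheta_{0}=0$ and $\dot\vartheta=A(d+1)/d^{2}$, and stop as soon as $\vartheta=\tau$ or $d=0$. By Proposition~\ref{prop:rankone} and \eqref{eq:r1},
\[\cL M_{j}=d\Av\big[\alpha\|\zeta_{j}\|^{2}\big]\le(j+1)\,\dot\vartheta\,M_{j+1}.\]
The stopped process $\sum_{j}(\tau-\vartheta)^{j}M_{j}$ is therefore a supermartingale which dominates $M_{0}$, and the first two assertions follow as in (i).

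The jump rate is at least $d=\dot\vartheta\,\frac{d^{3}}{(d+1)A}\ge\dot\vartheta\,(d-\frac12)^{2}/A$. Since $\cL A=0$, the process $\vartheta^{2}(d-\frac12)+(\tau-\vartheta)A$ has a drift at most
\[\dot\vartheta\Big(2\vartheta(d-\tfrac12)-\frac{\vartheta^{2}(d-\frac12)^{2}}{A}-A\Big)\le0.\]
It is bounded below, starts from $\tau A(w)$, and its final value is at least $\tau^{2}(|\w|-n-\frac12)$, whichever of the two conditions stops it. This proves the bound on $\E|\w|$.
\end{proof}

\section{From finite sets to Polish spaces}

When $\lambda$ has finite support, Theorems~\ref{thm:main} and~\ref{thm:average} are Proposition~\ref{prop:finite} with $w=\lambda$. In general we approximate $\lambda$ by designs, and we must prevent the weights from degenerating.

\begin{lemma}\label{lem:tight}
Assume that $\sum_{a}|\varphi_{a}|^{2}=n$ on $S$. As $\w_{0}$ ranges over the designs of mass $1$ with $A\le2n$, the distributions of $\sup_{t}A(\w_{t})$ and of $\sup_{t}\w_{t}(S)$ form tight families.
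\end{lemma}

\begin{proof}
The non-negative martingale $A(\w_{t})$ reaches a level $L>2n$ with probability at most $2n/L$. Let $\mu=w(S)$. For an active $i$, we have
\[1-b_{i}=w_{i}\|\kappa_{i}\|_{w}^{2}\le w_{i}\|\kappa_{i}\|^{2}\Tr G\le n\mu Au_{i}.\]
Hence, by \eqref{eq:r1}, $\cL\mu=\sum_{i}\alpha_{i}w_{i}(1-b_{i})\le2nA\mu^{2}/d$.

Let $d_{0}=\lceil2nL^{3}\rceil$, and stop the process as soon as $A\ge L$, $\mu\ge L$ or $d\le d_{0}$. The mean time spent at excess $d$ being at most $1/d$, the stopped value of $\mu$ has mean at most $1+2nL^{3}\sum_{d>d_{0}}d^{-2}\le2$. So, with probability at least $1-(2n+2)/L$, the mass stays below $L$ until $d\le d_{0}$. From then on, it grows at an exponential rate at most $d_{0}+1$, during a time of mean at most $d_{0}$. None of these bounds depends on $\w_{0}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:average}]
Assume first that $S$ is compact, that $\lambda$ is a probability measure, and that the $\varphi_{a}$ are continuous with $\sum_{a}|\varphi_{a}|^{2}=n$. Let $(\lambda_{l})$ be finitely supported probability measures converging weakly to $\lambda$. Their matrices $G$ tend to the identity, so that they are designs for large $l$, and $A(\lambda_{l})\to n$. For continuous $f_{1},\ldots,f_{m}$, we have $\xi_{0}(\lambda_{l})\to\proj{H}f_{1}\wedge\ldots\wedge\proj{H}f_{m}$ and, by \eqref{eq:gen}, $M_{k}(\lambda_{l})\to\|\Pk F\|^{2}$. Moreover,
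\[\cE(\lambda_{l})\longrightarrow\sum_{|I|=m}\|\varphi_{I^{c}}\wedge F\|^{2}=\sum_{k=0}^{m}\binom{n-m+k}{k}\|\Pk F\|^{2}.\]
This equality is the count made in \cite{KL}. To check it, complete $(\varphi_{a})$ into an orthonormal basis of $E$, and note that a given set of $m-k$ indices is contained in $\binom{n-m+k}{k}$ of the sets $I$.

Let $\w^{l}$ be the random design obtained from $\lambda_{l}$ by part (i) of Proposition~\ref{prop:finite} for Theorem~\ref{thm:main}, or by part (ii) for Theorem~\ref{thm:average}. For every $L$, the set of designs with $|w|\le L$, $w(S)\le L$ and $G\ge L^{-1}{\rm Id}$ is weakly compact. By Lemma~\ref{lem:tight}, the bound on $\E|\w^{l}|$ and Prokhorov's theorem, a subsequence of $(\w^{l})$ converges in distribution to a random design $\w$. Since $w\mapsto|w|$ is lower semicontinuous, $\w$ inherits the bound on the number of points. For continuous $f_{1},\ldots,f_{m}$, the map $\xi_{0}$ is continuous on designs and the variables $\xi_{0}(\w^{l})$ are bounded in $L^{2}$. Hence their means converge to that of $\xi_{0}(\w)$, and the bounds on $\E[M_{0}]$ pass to the limit. Subtracting $\|{\sf\Pi}_{0}F\|^{2}$, we obtain all the assertions on means and variances for continuous functions.

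Let $\nu$ be the intensity measure of the support of $\w$, which is finite. Let $f:S\to\K$ be Borel and square-integrable for $\lambda$. It is square-integrable for the finite measure $\lambda+(1+|f|^{2})^{-1}\nu$, so that some sequence of continuous functions converges to $f$ both in $L^{2}(\lambda)$ and $\nu$-almost everywhere. Their images by $\rP_{\w}$ converge almost surely to $\rP_{\w}f$. By Fatou's lemma and boundedness in $L^{2}$, our assertions extend to all such functions.

Let $B$ be a $\lambda$-negligible Borel set. By the case $m=1$, almost surely $\rP_{\w}{\bf 1}_{B\cap U}=0$ for every $U$ in a countable basis of open sets. If a point $x_{i}$ of $\w$ were in $B$, a set $U$ isolating it from the other points would give $\rP_{\w}{\bf 1}_{B\cap U}=w_{i}\kappa_{i}\ne0$. Hence $\w$ is admissible.

It remains to remove the initial assumptions. Let $\psi=(\frac1n\sum_{a}|\varphi_{a}|^{2})^{1/2}$ and $S'=\{\psi>0\}$. Multiplication by ${\bf 1}_{S'}$ is an orthogonal projection which fixes $H$. Applying it to the $f_{a}$ does not change the $\proj{H}f_{a}$ and does not increase $\|\Pk F\|$, so that it suffices to work on $S'$. There, we replace $\lambda$ by $\psi^{2}\lambda$, each function $f$ by $f/\psi$ and each design $w$ by $\psi^{2}w$. This preserves all scalar products, makes $\lambda$ a probability measure, and ensures that $\sum_{a}|\varphi_{a}|^{2}=n$.

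Finally, choose a Borel injection $\chi:S'\to[0,1]$. The map $(\chi,\varphi_{1},\ldots,\varphi_{n})$ is a Borel isomorphism of $S'$ onto a Borel subset of the product of $[0,1]$ by the sphere of radius $\sqrt n$ in $\K^{n}$, see \cite[Cor.~15.2]{Kechris}. On this compact space, endowed with the image of $\lambda$, the $\varphi_{a}$ are coordinate functions, and the first part of the proof applies. The resulting design is admissible, hence almost surely carried by the image of $S'$, and we pull it back.
\end{proof}

\section{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ have $D\ge N+k$ points, and let $U$ be a $D\times n$ matrix whose columns form an orthonormal basis of $H$. For $X\subseteq S$, let $U_{X}$ be the submatrix of the rows indexed by $X$, and $G_{X}=U_{X}^{*}U_{X}\le{\rm Id}$. An $N$-point projection can be written $\rP=UL$, where $LU={\rm Id}$ and the columns of $L$ vanish outside a set $X$ of size $N$. Then $G_{X}$ is invertible and, since $U_{X}G_{X}^{-1}U_{X}^{*}$ is an orthogonal projection,
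\[L\,\proj{H^{\perp}}L^{*}=LL^{*}-{\rm Id}\ge G_{X}^{-1}-{\rm Id}\ge0.\]
The sum of $\|\rP f_{1}\wedge\ldots\wedge\rP f_{k}\|^{2}$ over the subsets of size $k$ of an orthonormal basis of $H^{\perp}$ is $\Tr\ext^{k}(L\,\proj{H^{\perp}}L^{*})$. Thus \eqref{eq:test} implies
\begin{equation}\label{eq:lower}
\gamma_{k}^{*}\ge\binom{D-n}{k}^{-1}\min_{X}\ \Tr\ext^{k}(G_{X}^{-1}-{\rm Id}),
\end{equation}
the minimum being over the sets of size $N$ for which $G_{X}$ is invertible. We apply this to three real matrices $U$, which serve for both choices of $\K$.

\smallskip
First, divide $S$ into $n$ cells of $p$ points, and let $H$ consist of the functions which are constant on each cell. If $X$ has $N_{a}$ points in the $a$-th cell, the eigenvalues of $G_{X}^{-1}-{\rm Id}$ are $p/N_{a}-1\ge(p-N)/N_{a}$. Their geometric mean is at least $(p-N)n/N$, so that the trace in \eqref{eq:lower} is at least $\binom nk((p-N)n/N)^{k}$. Letting $p\to\infty$, we find
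\begin{equation}\label{eq:cells}
\gamma_{k}^{*}\ge\frac{n(n-1)\cdots(n-k+1)}{N^{k}}\ge\Big(\frac{n}{eN}\Big)^{k}.
\end{equation}
If $n\le4(r+k)$, then $N\le5(r+k)$, and the first assertion follows.

\smallskip
If $n>4(r+k)$, take $d=2(r+k)<n/2$ and $D=n+d$. By the Schur--Horn theorem, we may choose $H$ so that $\proj{H^{\perp}}$ has constant diagonal $d/D$. The eigenvalues of $G_{X}={\rm Id}-U_{X^{c}}^{*}U_{X^{c}}$ other than $1$ are those of ${\rm Id}-U_{X^{c}}U_{X^{c}}^{*}$. This matrix is a principal block of $\proj{H^{\perp}}$, of size $p=r+2k$ and trace $pd/D$. At least $p/2\ge\max(k,d/4)$ of its eigenvalues are at most $2d/D<1$, and each of them gives an eigenvalue of $G_{X}^{-1}-{\rm Id}$ which is at least $\frac{n-d}{2d}\ge\frac{n}{4d}$. Using $(a/k)^{k}\le\binom ak\le(ea/k)^{k}$ for $a\ge k$, we obtain
\[\gamma_{k}^{*}\ge\Big(\frac{1}{4e}\cdot\frac{n}{4d}\Big)^{k}=\Big(\frac{n}{32e\,(r+k)}\Big)^{k}.\]
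As $32e<90$, the first assertion is proved.

\smallskip
In the regime of the second assertion, $r\to\infty$, so that $\gamma_{k}^{*}\le\gamma_{k}\sim(n/r)^{k}$. If $\rho=\infty$, the matching lower bound is \eqref{eq:cells}. Assume that $\rho<\infty$, and fix $\beta>\max(\rho,4)$ and $\delta>0$. Let $D=\lceil\beta n\rceil$, and let $H$ be the range of a $D\times n$ matrix $W$ with independent standard real Gaussian entries. For $|X|=N$, let $t_{1},\ldots,t_{n}$ be the eigenvalues of $W_{X}^{*}W_{X}/n$, and set
\[\Sigma_{X}=\frac1n\sum_{a=1}^{n}\frac{1}{t_{a}+\delta}.\]
We use three classical facts.
\begin{itemize}
\item With probability tending to $1$, the smallest eigenvalue of $W^{*}W/n$ is at least $b=(\sqrt\beta-2)^{2}$, see \cite[Thm II.13]{DS}.
\item The mean empirical distribution of the $t_{a}$ converges weakly to a Marchenko--Pastur law \cite{MP}, under which $1/t$ has mean $1/(\rho-1)$. Hence $\E[\Sigma_{X}]$ has a limit $I_{\delta}$, and $I_{\delta}\to1/(\rho-1)$ as $\delta\to0$.
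\item An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^{2}/(2\ell^{2})}$, see \cite{Ledoux}.
\end{itemize}
The vector of singular values is a $1$-Lipschitz function of a matrix for the Euclidean norms, so that $\Sigma_{X}$ is $O_{\delta}(1/n)$-Lipschitz in $W$. A fixed deviation of $\Sigma_{X}$ has therefore a probability exponentially small in $n^{2}$, whereas there are at most $2^{D}$ sets $X$. For large $n$, we can thus fix $W$ such that $W^{*}W\ge bn\,{\rm Id}$ and $\Sigma_{X}\ge I_{\delta}-o(1)$ uniformly in $X$.

Take $U=W(W^{*}W)^{-1/2}$. Suitably ordered, the eigenvalues of $G_{X}^{-1}-{\rm Id}$ are at least the numbers $(\frac{b}{t_{a}+\delta}-1)_{+}$. These are bounded by $b/\delta$, and their sum is at least $n(b\Sigma_{X}-1)$. Choosing $k$ distinct indices one after the other, we get
\[k!\,\Tr\ext^{k}(G_{X}^{-1}-{\rm Id})\ge\big(n(b\Sigma_{X}-1)-kb/\delta\big)_{+}^{k}.\]
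By \eqref{eq:lower}, it follows that $\liminf\gamma_{k}^{*}\ge\big((bI_{\delta}-1)_{+}/(\beta-1)\big)^{k}$. Letting $\beta\to\infty$ and then $\delta\to0$, we obtain $\liminf\gamma_{k}^{*}\ge(\rho-1)^{-k}$, which is the limit of $(n/r)^{k}$.
\end{proof}

\end{document}
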